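# Binned Multilevel Extrapolation for Analytic Bayesian Inverse Problems with Large Data

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how small the bins of a data set may be if the posterior expectation given all $M$ measurements is to be recovered as a linear combination of posterior expectations given single bins. The forward map and the quantity of interest are analytic, the noise is Gaussian, and the measurement positions are i.i.d. For finitely many parameters, almost every true parameter is regular in a sense defined below, without any identifiability assumption. At regular parameters, overlapping bins of size $O(\log(1/\varepsilon))$ with explicit weights give root mean square error $\varepsilon$, uniformly in $M$. This order is optimal among all sums of bin statistics that do not use the law of the positions. With disjoint bins, a model-independent rule attaining error $O(M^{-1/2})$ at all regular parameters of all such problems exists if and only if the permitted bin size grows faster than $(\log M)^3$. For countably many parameters, polylogarithmic bins suffice if there are finitely many positions and a nondegeneracy condition holds.

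## 1 Introduction

Sparse quadrature computes posterior expectations for parametric operator equations at dimension-independent rates [12]. The known error constants, however, grow exponentially with the inverse noise variance [13], and hence with the number $M$ of measurements. Gantner, Schillings and Schwab [3] avoid the concentrated posterior. They solve one inverse problem per measurement and average the results by multilevel Monte Carlo, with an error of order $\text{work}^{-1/2}$. Their average tends to the mean of a *one-measurement* posterior expectation, so the influence of the prior does not fade as $M\to\infty$.

We ask whether averaging can deliver the posterior expectation $T_M$ *given all the data*. A *bin* will be a set of measurements that are inverted jointly. For analytic problems with finitely many parameters, at true parameters that are regular of order 1 (almost all are, by Theorem 1), we prove the following.

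- *Overlapping bins* of size $O(\log(1/\varepsilon))$ reproduce $T_M$ to accuracy $\varepsilon$ for every $M$ (Theorem 2). The order is optimal for sums of arbitrary bin statistics that do not use the law of the measurement positions (Theorem 4).
- *Disjoint bins* of size at most $n$, with model-independent weights, reproduce $T_M$ up to $o(M^{-1/2})$ as soon as $n/(\log M)^3\to\infty$ (Theorem 3). For such weights this condition is necessary even for error $O(M^{-1/2})$ (Theorem 5).

Plain averaging of subset estimators needs bins of size about $M^{1/2}$ [17, 11], and the bias correction of [17] lowers this to $M^{1/3}$. Subset posteriors have also been combined through barycenters [15], and through randomized telescoping over subsets that range up to the whole data set [16]. Extrapolation in the sample size is classical [14, 1, 4]. At a fixed order it removes finitely many terms of the bias and leaves bins whose size is a power of $M$. Extrapolation in the noise variance was proposed for Bayesian inversion in [13]. Extrapolation of growing order appears in [5], and unbiased estimation of polynomials of logarithmic degree in [6]. We build on these ideas. To our knowledge, the recovery of $T_M$ from logarithmic bins and both thresholds are new.

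## 2 Bayesian Inversion with Many Measurements

As in [3], the parameter ranges over $U=[-1,1]^{\mathbb J}$, with $\mathbb J$ finite or $\mathbb J=\mathbb N$, and the prior $\mu_0$ is the uniform product measure. The measurements $\zeta_i=(x_i,\delta_i)$ are
$$\delta_i=\mathcal G(\mathbf y_0;x_i)+\eta_i\in\mathbb R^K,\qquad x_i\sim\nu,\quad \eta_i\sim\mathcal N(0,\Gamma),\quad i=1,\dots,M, \tag{1}$$
with all $x_i,\eta_i$ independent. The *position* $x$ labels the observation map. A single observation map corresponds to a point mass $\nu$. Rescaling $\mathcal G$, we take $\Gamma=\mathrm{Id}$.

A real function on $U$ is called *analytic* if it is continuous in the product topology and has a bounded holomorphic extension to the $r_0$-neighborhood of $U$ in $\ell^\infty(\mathbb J;\mathbb C)$, for some $r_0>0$. *Throughout, the quantity of interest $\phi$ and the components of $\mathcal G(\cdot;x)$ are analytic, with $r_0$ and the bound independent of $x$, and $\mathcal G$ is measurable in $x$.* We also view $\mathcal G$ as a map into $H=L^2(\nu;\mathbb R^K)$.

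Put $\Phi(\mathbf y;\zeta)=\frac12|\delta-\mathcal G(\mathbf y;x)|^2-\frac12|\eta|^2$. The last term does not affect the posterior. The posterior expectation given a bin $S\subset\{1,\dots,M\}$ is
$$T_S=\frac{\int_U\phi(\mathbf y)\exp\big(-\sum_{i\in S}\Phi(\mathbf y;\zeta_i)\big)\mu_0(\mathrm d\mathbf y)}{\int_U\exp\big(-\sum_{i\in S}\Phi(\mathbf y;\zeta_i)\big)\mu_0(\mathrm d\mathbf y)},\qquad T_m:=T_{\{1,\dots,m\}} . \tag{2}$$
The symbols $\mathbb E$ and $\|\cdot\|_q$ denote expectation and $L^q$ norm over the data, at fixed $\mathbf y_0$. Constants $C,c>0$ may depend on $\mathcal G,\phi,\nu,\mathbf y_0$. They never depend on $M$, the bin sizes or the number of levels.

**Definition 1.** The parameter $\mathbf y_0$ is *regular of order $s\ge1$* if there are $d\ge1$, $r>0$, a Borel set $\mathcal U\subset U$ and a Borel map $\theta$ from $\mathcal U$ to the open ball of radius $r$ in $\mathbb R^d$ with the following properties.

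**(R1)** For $\nu$-almost every $x$, $\mathcal G(\mathbf y;x)=g(\theta(\mathbf y);x)$ on $\mathcal U$ and $\mathcal G(\mathbf y_0;x)=g(0;x)$. Here $g(\cdot;x)$ is holomorphic on the complex ball of radius $r$, real for real arguments, uniformly bounded, and measurable in $x$. The matrix $\mathcal I=\int Dg(0;x)^\top Dg(0;x)\,\nu(\mathrm dx)$ is positive definite.

**(R2)** For every $t>0$, $\|\mathcal G(\mathbf y)-\mathcal G(\mathbf y_0)\|_H$ is bounded away from zero outside $\{\mathbf y\in\mathcal U:|\theta(\mathbf y)|<t\}$.

**(R3)** For every analytic $\psi$, the image of $\psi\mu_0|_{\mathcal U}$ under $\theta$ has a density $f_\psi$ with $|\partial^\alpha f_\psi|\le C_\psi^{|\alpha|+1}(|\alpha|!)^s$ on the ball, for all $\alpha$. Moreover $f_1(0)>0$.

We write $\bar\phi=f_\phi/f_1$ and $\phi_*=\bar\phi(0)$. If $\phi$ is constant on the fibre $\{\mathcal G=\mathcal G(\mathbf y_0)\}$, then $\phi_*=\phi(\mathbf y_0)$ by continuity and compactness.

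For finite $\mathbb J$, an interior point whose fibre is a singleton and at which $D\mathcal G$ is injective is regular of order 1, with $\theta=\mathbf y-\mathbf y_0$. To treat larger fibres we integrate by parts, as in Malliavin calculus [8].

**Lemma 1.** *Let $\theta:U\to\mathbb R^d$ be analytic, and let $\mathcal U$ be open and closed in $\{\mathbf y\in U:|\theta(\mathbf y)|<r\}$. Let $\lambda(\mathbf y)$ be the least eigenvalue of $\Lambda(\mathbf y)=\sum_j(1-y_j^2)\,\partial_j\theta\,\partial_j\theta^\top$. If for some $\beta\ge0$*
$$\int_{\mathcal U}\lambda^{-n}\,\mathrm d\mu_0\le (Cn^\beta)^n\qquad\text{for all }n\ge1, \tag{3}$$
*then the densities $f_\psi$ exist and satisfy the derivative bounds in (R3) with $s=1+2\beta$.*

*Proof.* If $F$ is holomorphic and bounded by 1 on an $\ell^\infty$-ball of radius $t$, then at the center $\sum_j|\partial_jF|\le1/t$ and $\sum_j|\partial_j^2F|\le2/t^2$. Both bounds are Cauchy's estimate in finitely supported directions with unimodular entries. For the second, one also averages over random signs.

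It follows that $\Lambda$ is bounded, holomorphic and Lipschitz on a complex neighborhood of $U$ of fixed width. Hence $\|\Lambda^{-1}\|\le2/\lambda(\mathbf y)$ on the complex ball of radius $c\lambda(\mathbf y)$ about $\mathbf y$. On this ball define
$$V_{kj}=(1-y_j^2)(\Lambda^{-1}\partial_j\theta)_k,\qquad D_k\psi=\sum_j\partial_j(V_{kj}\psi).$$
Then $\sup_j|V_{kj}|\le C/\lambda$ and $\sum_j|\partial_jV_{kj}|\le C/\lambda^2$. Shrinking the ball $n$ times by $c\lambda/(2n)$ gives
$$|D_{k_1}\cdots D_{k_n}\psi(\mathbf y)|\le C_\psi\big(Cn/\lambda(\mathbf y)^2\big)^n .$$

Let $\chi$ be smooth with compact support in the ball of radius $r$. Consider a line in the direction $y_j$. By (3), $1/\lambda$ is integrable on its intersection with $\mathcal U$, for almost every such line. Since $\lambda$ is Lipschitz, it has no zero on that intersection. Thus $1_{\mathcal U}\chi(\theta)V_{kj}\psi$ is $C^1$ on the line and vanishes at $y_j=\pm1$, so its $y_j$-derivative integrates to zero.

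We sum over $j$, which the bounds above and (3) permit, and use $\sum_jV_{kj}\partial_j\theta_l=\delta_{kl}$. This gives
$$\int_{\mathcal U}(\partial_k\chi)(\theta)\,\psi\,\mathrm d\mu_0=-\int_{\mathcal U}\chi(\theta)\,D_k\psi\,\mathrm d\mu_0. \tag{4}$$
The same argument applies with $D_{k_1}\cdots D_{k_n}\psi$ in place of $\psi$. Therefore each derivative of order $n$ of the image measure is a measure of total variation at most $C_\psi(Cn)^n(Cn^\beta)^{2n}$. Sobolev embedding completes the proof. ∎

**Theorem 1 (Regularity Almost Everywhere).**

*(a) If $\mathbb J$ is finite and $\mathcal G:U\to H$ is not constant, then $\mu_0$-almost every $\mathbf y_0$ is regular of order 1.*

*(b) Let $\nu$ have finite support, so that $H\cong\mathbb R^d$. If $\theta=\mathcal G$ satisfies (3) with $\mathcal U=U$, then $\mu_0$-almost every $\mathbf y_0$ is regular of order $1+2\beta$.*

For constant $\mathcal G$, every $T_S$ equals the prior mean and there is nothing to recover.

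*Proof.* (b) Take $\theta=\mathcal G-\mathcal G(\mathbf y_0)$, $r$ large and $g$ affine, and apply Lemma 1. The density of $\mathcal G$ under $\mu_0$ is positive at $\mathcal G(\mathbf y_0)$ for almost every $\mathbf y_0$.

(a) Let $d$ be the maximal rank of $D\mathcal G$ on a slightly larger open cube. By analyticity, the rank equals $d$ outside a closed null set. At a point of rank $d$, choose a bounded linear map $\pi:H\to\mathbb R^d$ such that $\pi\mathcal G$ is a submersion. Nearby, $\ker D\mathcal G=\ker D(\pi\mathcal G)$, so $\mathcal G$ is locally a function of $\pi\mathcal G$.

The points of rank $d$ are thus covered by countably many open sets $W_a$ on which $\mathcal G=g_a\circ\pi_a\mathcal G$. Here $\pi_a\mathcal G$ is a submersion of $W_a$ onto a ball $O_a\subset\mathbb R^d$, the map $g_a:O_a\to H$ is analytic, and $\pi_ag_a=\mathrm{id}$. The following subsets of $O_a$ are null.

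1. The critical values of the restriction of $\pi_a\mathcal G$ to any open face of $U$, including the interior. This is Sard's theorem.
2. The set $E_{ab}\setminus\operatorname{int}E_{ab}$, where $E_{ab}=\{v\in O_a:g_a(v)\in g_b(O_b)\}$. Indeed, $E_{ab}$ is the zero set of the analytic map $g_a-g_b\circ\pi_bg_a$ on the open set $\{\pi_bg_a\in O_b\}$. On each component it is either everything or null.

Preimages of null sets under submersions are null. So almost every $\mathbf y_0$ is interior to $U$ and lies in some $W_a$, with $v_0=\pi_a\mathcal G(\mathbf y_0)$ outside all these sets. Fix such a point and put
$$\theta=\pi_a\mathcal G-v_0\ \text{ on }U,\qquad g=g_a(v_0+\cdot).$$

Let $\mathbf y\in U$ satisfy $\mathcal G(\mathbf y)=\mathcal G(\mathbf y_0)$. By item 1, the vectors $\partial_j\theta(\mathbf y)$ with $|y_j|<1$ span $\mathbb R^d$. Hence $\lambda(\mathbf y)>0$, and $\mathbf y\in W_b$ for some $b$. By item 2, $g=g_b\circ\pi_bg$ near 0. Since $Dg$ is injective, $\pi_bg$ is a local diffeomorphism at 0. For $\mathbf y'$ near $\mathbf y$ we can therefore solve $\pi_b\mathcal G(\mathbf y')=\pi_bg(\theta')$ with small $\theta'$. Applying $g_b$ gives $\mathcal G(\mathbf y')=g(\theta')$, and applying $\pi_a$ then gives $\theta'=\theta(\mathbf y')$.

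By compactness, the fibre has a relatively open neighborhood $\mathcal U'\subset U$ on which $\mathcal G=g\circ\theta$ and $\inf\lambda>0$. Outside $\mathcal U'$ we have $\|\mathcal G-\mathcal G(\mathbf y_0)\|_H\ge c$. Choose $r$ so small that $\|g-g(0)\|_H<c/2$ on the ball of radius $r$. Then $\mathcal U=\mathcal U'\cap\{|\theta|<r\}$ is open and closed in $\{|\theta|<r\}$. Property (R2) follows from $|\theta|\le\|\pi_a\|\,\|\mathcal G-\mathcal G(\mathbf y_0)\|_H$.

Lemma 1 with $\beta=0$ gives the bounds in (R3). We have $f_1(0)>0$ because $\theta$ is a submersion at the interior point $\mathbf y_0$.

For (R1), take a local analytic right inverse $\mathbf y(\cdot)$ of $\theta$ with $\mathbf y(0)=\mathbf y_0$. Set $g(\cdot;x)=\mathcal G(\mathbf y(\cdot);x)$, decreasing $r$ if necessary. By continuity in $\mathbf y$, the identity $\mathcal G=g\circ\theta$ in $H$ holds pointwise outside one $\nu$-null set. Finally, $\mathcal I$ is positive definite because $Dg(0)$ is injective. ∎

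## 3 Polynomial Approximation of Posterior Expectations

Let $\mathbf y_0$ be regular of order $s$. After a linear change of $\theta$ and a decrease of $r$, we may assume $\mathcal I=\mathrm{Id}$.

Let $\mathcal A$ be the Hilbert space of square integrable holomorphic functions on the complex ball of radius $r$. On $\mathcal U$ we have $\Phi(\mathbf y;\zeta)=\varphi(\theta(\mathbf y);\zeta)$, where
$$\varphi(\cdot;\zeta)=\tfrac12\tilde g^\top \tilde g-\eta^\top \tilde g\in\mathcal A,\qquad \tilde g=g(\cdot;x)-g(0;x).$$
Its mean $\Psi=\mathbb E\varphi$ satisfies $\nabla\Psi(0)=0$ and $\nabla^2\Psi(0)=\mathrm{Id}$. Put
$$\xi_i=\varphi(\cdot;\zeta_i)-\Psi,\qquad \Delta_S=\frac1{|S|}\sum_{i\in S}\xi_i,\qquad \iota_i=-\nabla\bar\phi(0)^\top\nabla\xi_i(0),$$
and write $\Delta_m=\Delta_{\{1,\dots,m\}}$.

We need two concentration bounds. Bernstein's inequality in Hilbert space [9] states that, for centered i.i.d. vectors whose norm has an exponential moment, $\mathbb P(\|\Delta_m\|>t)\le2e^{-cm\min(t,t^2)}$. It applies because $\|\xi_i\|\le C(1+|\eta_i|)$. Hence
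$$\big(\mathbb E\|\Delta_m\|^q\big)^{1/q}\le C\sqrt{q/m},\qquad 1\le q\le m. \tag{5}$$
Moreover, for every fixed $t>0$,
$$\mathbb P\Big(\sup_U\Big|\frac1m\sum_{i\le m}\Phi(\cdot;\zeta_i)-\frac12\|\mathcal G-\mathcal G(\mathbf y_0)\|_H^2\Big|>t\Big)\le C_te^{-c_tm}. \tag{6}$$
To see this, use the law of large numbers in the separable space $C(U)$ to fix a block length at which the expected supremum is below $t/4$. Then apply the scalar Chernoff bound to the suprema of successive blocks. The fewer leftover terms than one block have exponential tails.

**Proposition 1.** *Let $B\ge2$. There is a constant $C$ such that, for every $L\ge1$, some continuous polynomial $P_L$ on $\mathcal A\times\mathbb C$ of total degree at most $L$ satisfies*
$$\|T_m-P_L(\Delta_m,1/m)\|_2\le CB^{-L}\qquad\text{for all } m\ge CL^{2s-1}. \tag{7}$$
*Furthermore, for all $m\ge1$,*
$$\Big\|T_m-\phi_*-\frac1m\sum_{i\le m}\iota_i\Big\|_2\le Cm^{-3/4}. \tag{8}$$

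The essential point is that one polynomial serves all sample sizes $m\ge CL^{2s-1}$.

*Proof. Step 1: a holomorphic surrogate.* Fix a small $\varepsilon_0\in(0,\frac12)$. By Cauchy's estimates and the implicit function theorem, there is $r_1\in(0,r)$ such that the following holds for all sufficiently small complex $\Delta\in\mathcal A$:

- $\|\nabla^2(\Psi+\Delta)-\mathrm{Id}\|\le\varepsilon_0$ on the complex ball $|\theta|\le r_1$;
- $\Psi+\Delta$ has a critical point $\hat\theta(\Delta)$, holomorphic in $\Delta$, with $|\hat\theta|\le C\|\Delta\|$.

The point $\hat\theta$ is real when $\Delta$ is real for real arguments.

Let $\rho=c_0L^{1-s}$ with a small constant $c_0\le r_1$. For $\psi\in\{1,\phi\}$, let $p_\psi$ be the Taylor polynomial of degree $L$ of $f_\psi$ at 0. By (R3), its term of order $j$ is at most $C(Cc_0)^j$ on the complex ball $|\theta|\le\rho$. The remainder is at most $C(Cc_0)^{L+1}$ on the real ball. For small $c_0$ we obtain
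$$|p_\psi-f_\psi(0)|\le Cc_0\ \text{ on the complex ball},\qquad |f_\psi-p_\psi|\le CB^{-L}\ \text{ on the real ball}.$$

Let $R=A\sqrt L$ with a large constant $A\ge\sqrt{8\log B}$. Choose $c_1$ so that $\|\Delta\|<c_1\rho$ is small in the above sense and implies $|\hat\theta|<\rho/2$. For such $\Delta$ and complex $|h|<\rho/(2R)$, define
$$Z_\psi(\Delta,h)=\int_{v\in\mathbb R^d,\,|v|\le R}p_\psi(\hat\theta+hv)\,e^{-Q(v)}\,\mathrm dv,\qquad Q(v)=\int_0^1(1-t)\,v^\top\nabla^2(\Psi+\Delta)(\hat\theta+thv)\,v\,\mathrm dt. \tag{9}$$

We have $|Q(v)-\frac12|v|^2|\le\frac{\varepsilon_0}2|v|^2$, so $|Z_\psi|\le C$. If $\varepsilon_0$ and $c_0$ are small and $A$ is large, comparison with the Gaussian integral also gives $|Z_1|\ge\frac12(2\pi)^{d/2}f_1(0)$. These choices do not depend on $L$. The substitution $v\mapsto-v$ shows that $Z_\psi$ is even in $h$.

Consequently $F=Z_\phi/Z_1$ is a holomorphic function of $(\Delta,\tau)$, where $\tau=h^2$. It is bounded by $C$ on the unit ball of the norm
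$$|(\Delta,\tau)|_*=\max\big\{\|\Delta\|/(c_1\rho),\ 4R^2|\tau|/\rho^2\big\}.$$
By Cauchy's estimate, its homogeneous Taylor terms satisfy
$$|F_j(\Delta,\tau)|\le C\,|(\Delta,\tau)|_*^{\,j}\quad\text{on all of }\mathcal A\times\mathbb C. \tag{10}$$
We set $P_L=\sum_{j\le L}F_j$.

*Step 2: comparison with the posterior.* Let $X=|(\Delta_m,1/m)|_*$. If the constant in $m\ge CL^{2s-1}$ is large, (5) gives
$$\|X\|_{4L}\le C(L^{2s-1}/m)^{1/2}\le B^{-2}. \tag{11}$$
By (R2), there is $t_0>0$ with $\frac12\|\mathcal G-\mathcal G(\mathbf y_0)\|_H^2\ge2t_0$ outside $\mathcal U_1=\{\mathbf y\in\mathcal U:|\theta|<r_1\}$. Let $E$ be the event that $X\le1/B$ and the supremum in (6) is at most $t_0$. By (6), (11) and Markov's inequality, $\mathbb P(E^c)\le CB^{-4L}$.

On $E$, the point $\hat\theta$ minimizes the convex function $\Psi+\Delta_m$ on the real ball of radius $r_1$. The minimum is at most the value at the origin, which is 0. Multiply the numerator and denominator of (2) by $m^{d/2}\exp\big(m(\Psi+\Delta_m)(\hat\theta)\big)$.

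The complement of $\mathcal U_1$ then contributes at most $Cm^{d/2}e^{-mt_0}\le CB^{-L}$. On $\mathcal U_1$, pass to the densities $f_\psi$ and substitute $\theta=\hat\theta+v/\sqrt m$. The exponent becomes $-Q(v)\le-|v|^2/4$. The region $|v|>R$ contributes at most $Ce^{-R^2/8}\le CB^{-L}$. Replacing $f_\psi$ by $p_\psi$ on $|v|\le R$ costs $CB^{-L}$.

Thus $T_m\,(Z_1+e_1)=Z_\phi+e_\phi$ with $|e_\psi|\le CB^{-L}$. Since $|T_m|\le\sup|\phi|$ and $|Z_1|\ge c$, we get $|T_m-F|\le CB^{-L}$ on $E$. By (10), also $|F-P_L|\le CB^{-L}$ on $E$.

To treat $E^c$, note that (10) and (11) give $\|P_L(\Delta_m,1/m)\|_4\le C\sum_{j\le L}\|X\|_{4L}^j\le C$. By Hölder's inequality, $E^c$ contributes at most $C\,\mathbb P(E^c)^{1/4}\le CB^{-L}$. This proves (7).

*Step 3: the linear term.* We have $F(\Delta,0)=(p_\phi/p_1)(\hat\theta(\Delta))$ and $D\hat\theta(0)\Delta=-\nabla\Delta(0)$. Hence $F_0=\phi_*$ and $F_1(\xi_i,0)=\iota_i$ for every $L$.

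For large $m$, take $B=e$ and $L=\lceil\log m\rceil$. By (10) and (11), $F_1(0,1/m)$ and $\sum_{2\le j\le L}F_j(\Delta_m,1/m)$ have $L^2$ norm at most $CL^{2s-1}/m$. Together with (7) this gives (8). Enlarging $C$ covers the remaining $m$. ∎

By (8), $\sqrt M(T_M-\phi_*)$ is asymptotically normal with variance $|\nabla\bar\phi(0)|^2$. This is the Cramér–Rao bound for $\bar\phi(\theta)$. Every estimator within $o(M^{-1/2})$ of $T_M$ has the same limit law.

## 4 Binned Multilevel Extrapolation

**Formulation of the Algorithm.** The levels $\ell=0,\dots,L$ correspond to distinct bin sizes $m_\ell$. We average the posterior expectations on each level and combine the averages with the Lagrange weights for the nodes $1/m_\ell$,
$$w_\ell(\tau)=\prod_{j\ne\ell}\frac{m_\ell\,(1-m_j\tau)}{m_\ell-m_j}. \tag{12}$$
They satisfy $\sum_\ell w_\ell(\tau)\,p(1/m_\ell)=p(\tau)$ for every polynomial $p$ of degree at most $L$. The following symmetrization identity, of a kind familiar from [7], links them to Proposition 1.

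**Lemma 2.** *For each realization of the $M$ measurements there is a polynomial $\Pi$ of degree at most $L$ such that, for $m=1,\dots,M$, the mean of $P_L(\Delta_S,1/m)$ over all bins $S$ of size $m$ equals $\Pi(1/m)$.*

*Proof.* The polynomial $P_L$ is a sum of terms $\tau^k\,a[\Delta,\dots,\Delta]$, where $a$ is $j$-linear and $j+k\le L$. Write $(m)_e=m(m-1)\cdots(m-e+1)$. A given set of $e$ indices lies in a fraction $(m)_e/(M)_e$ of the bins. With $\tau=1/m$, the mean of such a term is therefore
$$\sum_{i_1,\dots,i_j}\frac{a[\xi_{i_1},\dots,\xi_{i_j}]}{(M)_e}\;\tau^{\,j+k-e}\prod_{l=0}^{e-1}(1-l\tau), \tag{13}$$
where $e\le j$ is the number of distinct indices among $i_1,\dots,i_j$. ∎

**Overlapping Bins.** For an integer $b\ge1$ with $2bL\le M$, let
$$\hat T^{\rm ov}=\sum_{\ell=0}^Lw_\ell(1/M)\,A_{m_\ell},\qquad m_\ell=(L+\ell)\,b,\qquad A_m=\binom Mm^{-1}\sum_{|S|=m}T_S. \tag{14}$$

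**Theorem 2 (Logarithmic Bins).** *Let $\mathbf y_0$ be regular of order $s$, and let $B\ge2$. There is a constant $C$ such that*
$$\|\hat T^{\rm ov}-T_M\|_2\le CB^{-L}\qquad\text{whenever } b\ge CL^{2s-2}\text{ and }2bL\le M .$$
*In particular, bins of size $O\big((\log(1/\varepsilon))^{2s-1}\big)$ give accuracy $\varepsilon$, uniformly in $M$.*

*Proof.* For $0\le\tau\le1/M$, the factors $1-m_j\tau$ lie in $[0,1]$. Hence
$$\sum_\ell|w_\ell(\tau)|\le\sum_\ell\frac{(2L)^L}{\ell!\,(L-\ell)!}=\frac{(4L)^L}{L!}\le(4e)^L. \tag{15}$$
Apply Proposition 1 with $4eB$ in place of $B$. Each bin is an i.i.d. sample, so Lemma 2 and the triangle inequality give
$$\|A_m-\Pi(1/m)\|_2\le C(4eB)^{-L},\qquad bL\le m\le M.$$
Now use $A_M=T_M$, the identity $\Pi(1/M)=\sum_\ell w_\ell(1/M)\Pi(1/m_\ell)$, and (15).

For the last assertion take $L\asymp\log(1/\varepsilon)$. If then $M<2bL$, the whole data set is itself an admissible bin. ∎

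*Remark 1.* Only the threshold for $b$ depends on the problem. For $s=1$, the choice $L=\lceil\log M\rceil$ with $b\to\infty$ arbitrarily slowly is model-independent, and its error is $O(M^{-k})$ for every $k$.

*Remark 2.* The complete averages $A_m$ need not be formed. Replacing each by the mean over $N$ randomly drawn bins adds at most $(4e)^LN^{-1/2}\sup|\phi|$ to the error. Since $B$ is arbitrary, $O(\varepsilon^{-2-\kappa})$ bins suffice for any $\kappa>0$, again uniformly in $M$.

The overlaps can also be confined to small groups, such as the data held by separate machines.

**Corollary 1.** *Let $\mathbf y_0$ be regular of order 1, and let $n/\log M\to\infty$ and $n/M\to0$. Form $\lfloor M/n\rfloor$ disjoint groups of $n$ measurements. In each group compute (14) from its own data, with $L=\lceil\log M\rceil$, $b=\lfloor n/(2L)\rfloor$ and the weights $w_\ell(0)$. The plain mean of the results differs from $T_M$ by $o(M^{-1/2})$ in $L^2$.*

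*Proof.* As in Theorem 2, the output of a group is within $C/M$ of its value $\Pi(0)$ in $L^2$. At $\tau=0$, only the terms of (13) with $k=0$ and $e=j$ survive. So $\Pi(0)=\sum_{j\le L}Y_j$, where $Y_j$ is the mean of $a_j[\xi_{i_1},\dots,\xi_{i_j}]$ over distinct indices in the group, and $a_j$ is the symmetric multilinear form of $F_j(\cdot,0)$. Here $Y_0=\phi_*$, and $Y_1$ is the group mean of the $\iota_i$.

For $s=1$ the radius $\rho$ is constant, so (10) and polarization give $\|a_j\|\le C^{j+1}$. For $j\ge2$, the terms of $Y_j$ are centered, and those with different index sets are orthogonal. Hence
$$\|Y_j\|_2^2\le C^j\Big/\binom nj\le(Cj/n)^j .$$
Since $L/n\to0$, the centered variable $\sum_{j\ge2}Y_j$ has norm $O(1/n)$. Its mean over the independent groups has norm $O((nM)^{-1/2})$. The groups contain all but $o(M)$ measurements, so comparison with (8) at $m=M$ finishes the proof. ∎

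**Disjoint Bins.** We now let each measurement enter at most one inverse problem. The weights must then remain bounded, which calls for different bin sizes. Given the largest bin size $n$, let
$$L=\lceil\log M\rceil,\qquad a=\big\lfloor(nL^{2s+1})^{1/2}\big\rfloor,\qquad m_0=n,\qquad m_\ell=\lfloor a/\ell^2\rfloor\quad(1\le\ell\le L).$$
Choose $N=\lfloor M/\sum_\ell m_\ell\rfloor$ bins $S_{\ell,1},\dots,S_{\ell,N}$ of each size $m_\ell$, all mutually disjoint, and set
$$\hat T^{\rm dis}=\sum_{\ell=0}^L\frac{w_\ell(0)}N\sum_{i=1}^NT_{S_{\ell,i}}. \tag{16}$$

**Theorem 3 (Disjoint Bins).** *Let $\mathbf y_0$ be regular of order $s$. If $n/(\log M)^{2s+1}\to\infty$ and $n/M\to0$, then $\|\hat T^{\rm dis}-T_M\|_2=o(M^{-1/2})$.*

*Proof.* We have $a/L^{2s+1}\to\infty$ and $a/n\to0$. We may therefore assume that $a\ge4L^3$, that $n\ge2a$, and that (7) with $B=e$ holds for all $m_\ell$. Write $w_\ell=w_\ell(0)$.

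*Weights.* Put $\tilde m_\ell=a/\ell^2$. In the products below, $\ell\ge1$ and $j$ runs over $\{1,\dots,L\}\setminus\{\ell\}$. Before rounding,
$$\prod_j\frac{\tilde m_\ell}{|\tilde m_\ell-\tilde m_j|}=\prod_j\frac{j^2}{|j^2-\ell^2|}=\frac{2\,(L!)^2}{(L-\ell)!\,(L+\ell)!}=2\prod_{i=1}^{\ell}\Big(1-\frac{\ell}{L+i}\Big)\le2e^{-\ell^2/(2L)} .$$
Rounding does not increase the numerators, and it decreases each denominator by at most 1. Moreover
$$\frac1{|\tilde m_\ell-\tilde m_j|}=\frac{\ell^2j^2}{a\,|j^2-\ell^2|}\le\frac{\ell^2L}a\le\frac{\ell^2}{4L^2}\le\frac14 .$$
So the $m_\ell$ are distinct. Since $(1-t)^{-1}\le e^{2t}$ for $0\le t\le\frac14$, rounding multiplies the product by at most $e^{\ell^2/(2L)}$. Including the factor for $j=0$, we find
$$|w_\ell|\le\frac{2m_\ell}{n-m_\ell}\le\frac{4m_\ell}n\qquad(\ell\ge1). \tag{17}$$
As $\sum_{\ell\ge1}m_\ell\le2a$, this gives $\sum_{\ell\ge1}|w_\ell|\to0$ and $w_0\to1$. Also $Nn/M\to1$.

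*Bias.* Take expectations in Lemma 2, where the sample size may be arbitrarily large. This shows that $\mathbb EP_L(\Delta_m,1/m)=p(1/m)$ for all $m$, with one polynomial $p$ of degree at most $L$. By (7), $|\mathbb ET_m-p(1/m)|\le C/M$ for all $m\ge m_L$. Letting $m\to\infty$ and using (8) gives $|p(0)-\phi_*|\le C/M$. The weights reproduce $p(0)$ and have bounded absolute sum, so
$$|\mathbb E\hat T^{\rm dis}-\phi_*|\le C/M .$$

*Fluctuations.* By (8), $\operatorname{Var}T_m\le C/m$. By (17), the levels $\ell\ge1$ have total variance at most
$$\sum_{\ell\ge1}\frac{Cw_\ell^2}{Nm_\ell}\le\frac{Ca}{Nn^2}=o(1/M).$$
The centered contribution of level 0 equals $w_0$ times the mean of the $\iota_i$ over its $Nn$ measurements, up to a remainder of norm $Cn^{-3/4}N^{-1/2}=o(M^{-1/2})$. Since $w_0\to1$ and $Nn/M\to1$, it differs from $M^{-1}\sum_{i\le M}\iota_i$ by $o(M^{-1/2})$. Now apply (8) with $m=M$. ∎

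**Error versus Work.** We combine (16) with the hierarchy of solver tolerances of [3], in the randomized form of [10]. As in [3], the cost of the solver is an assumption.

**Corollary 2.** *In the setting of Theorem 3, suppose that each $T_S$ with $|S|\le n$ can be computed to any tolerance $\epsilon\le1$ with work at most $W(n)\epsilon^{-\gamma}$, where $0<\gamma<2$. Then $T_M$ can be approximated with root mean square error $o(M^{-1/2})$ and expected work $O(M\,W(n)\,n^\gamma)$.*

*Proof.* Let $T_S^{(i)}$ be computed with tolerance $2^{-i}/n$, and fix $\gamma'\in(\gamma,2)$. Independently for each bin, draw $i\ge1$ with probability $p_i\propto2^{-\gamma'i}$, and replace $T_S$ in (16) by
$$T_S^{(0)}+\big(T_S^{(i)}-T_S^{(i-1)}\big)/p_i .$$
Given the data, this has mean $T_S$, variance at most $Cn^{-2}$ and expected work at most $CW(n)n^\gamma$. The mean square error increases by at most $C/(Nn^2)=o(1/M)$, and there are at most $M$ bins. ∎

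If $W$ grows polynomially and $n$ is a suitable power of $\log M$, this is the rate $\text{work}^{-1/2}$ of [3] up to logarithms. The error is now measured against the posterior expectation given all the data.

## 5 Model Problems and Lower Bounds

**Diffusion Equation.** Consider $-(uq')'=100x$ on $(0,1)$, with $q(0)=q(1)=0$ and observation $\mathcal G=q(1/2)$. With the 64 parameters used in [3], Theorem 1(a) applies, although one observed number cannot identify them.

For a version with countably many parameters, let
$$u=1+0.9\sum_{j\ge1}y_j\,j^{-3}\,1_{D_j},\qquad D_j=\big[\tfrac1{j+1},\tfrac1j\big).$$
Let $z$ be the Green's function with pole at $1/2$. Then $\partial_j\mathcal G=-0.9j^{-3}\int_{D_j}q'z'$. We have $uq'=k_1-50x^2$, and $uz'=k_2$ on $(0,\frac12)$. The boundary conditions and $0.1\le u\le1.9$ give $k_1\ge50/57$ and $k_2\ge1/38$. Hence $|\partial_j\mathcal G|\ge cj^{-5}$ on $U$ for $j\ge8$. The arithmetic-geometric mean inequality yields
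$$\lambda\ge cn^{-9}\prod_{j=8}^{2n+7}(1-y_j^2)^{1/(2n)} .$$
Since $(1-y^2)^{-1/2}$ is integrable, (3) holds with $\beta=9$. By Theorem 1(b), polylogarithmic bins suffice for almost every $\mathbf y_0$. We do not claim that the resulting exponents are optimal.

**Necessity of Logarithmic Bins.** Take one parameter $y$, positions $x\in\{0,1\}$ with $\nu(\{1\})=q$, and
$$\mathcal G(y;x)=xy,\qquad\phi(y)=y .$$
For $q>0$, every $y_0\in(-1,1)$ is regular of order 1.

A *sum of bin statistics of size $n$* is an estimator $\sum_{|S|\le n}h_S\big((\zeta_i)_{i\in S}\big)$, where the $h_S$ are arbitrary integrable functions that do not depend on $q$ or $y_0$. The bins may overlap. The estimators (14) and (16), and that of Corollary 1, have this form.

**Theorem 4 (Lower Bound for Arbitrary Bins).** *Let $M^{-1/2}\le\varepsilon_M\to0$, and let $\hat T_M$ be sums of bin statistics of size $n_M$. Suppose that $\|\hat T_M-T_M\|_1=O(\varepsilon_M)$ for two values $y_0\ne y_0'$ in $(-1,1)$ and for all $q$ in a set of positive measure. Then*
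$$\liminf_{M\to\infty}\frac{n_M}{\log(1/\varepsilon_M)}>0 .$$
*If the set has full measure in $(0,1)$, the ratio tends to infinity.*

*Proof.* We use the polynomial method, as in [7]. Conditioning on the positions in each bin shows that
$$D_M(q)=\mathbb E_{q,y_0}\hat T_M-\mathbb E_{q,y_0'}\hat T_M-(y_0-y_0')$$
is a polynomial in $q$ of degree at most $n_M$. For $q=0$, the law of the data does not depend on the parameter. Hence $|D_M(0)|=|y_0-y_0'|$.

By (8) and the hypothesis, $D_M(q)=O(\varepsilon_M)$ for each $q$ in the given set. Choose $t\in(0,1)$ such that $1-t$ is less than its measure. For some $k$, the closed set $\{q:|D_M(q)|\le k\varepsilon_M\text{ for all }M\}$ has measure at least $1-t$.

Remez's inequality [2] states that a polynomial of degree at most $n$, bounded by 1 on a subset of $[0,1]$ of measure $1-t$, is bounded on $[0,1]$ by
$$\mathsf C_n\Big(\frac{1+t}{1-t}\Big)\le\Big(\frac{1+\sqrt t}{1-\sqrt t}\Big)^n,$$
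where $\mathsf C_n$ is the Chebyshev polynomial. Evaluating at $q=0$ gives
$$\liminf_{M\to\infty}\frac{n_M}{\log(1/\varepsilon_M)}\ge\Big(\log\frac{1+\sqrt t}{1-\sqrt t}\Big)^{-1}.$$
For a set of full measure, let $t\to0$. ∎

In particular, the condition $n/\log M\to\infty$ in Corollary 1 cannot be weakened.

**Necessity of the Third Power.** Now take one parameter, a single position, $\mathcal G(y)=y/\sigma$ and $y_0=0$. This parameter is regular of order 1. Let $\mathcal B$ be the real Banach space of bounded holomorphic functions on $\{|z|<2\}$ that are real on the real axis.

**Theorem 5 (Lower Bound for Disjoint Bins).** *For each $M$, fix disjoint nonempty bins $S$ of size at most $n_M$ and real weights $w_S$, independent of the data, of $\sigma$ and of $\phi$. Suppose that*
$$\Big\|\sum_Sw_ST_S-T_M\Big\|_2=O(M^{-1/2})\qquad\text{for every }\sigma>0\text{ and every }\phi\in\mathcal B .$$
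*Then $n_M/(\log M)^3\to\infty$.*

*Proof. Step 1: the weights are bounded.* By (8), the hypothesis also holds with $\phi(0)$ in place of $T_M$. Take $\sigma=1$ and $\phi(y)=y$. No $T_m$ is constant, and $m\operatorname{Var}T_m\to1$ by (8). So $\operatorname{Var}T_m\ge c/m$. Independence of the bins and the Cauchy–Schwarz inequality give
$$\Big(\sum_S|w_S|\Big)^2\le M\sum_S\frac{w_S^2}{|S|}\le\frac Mc\operatorname{Var}\Big(\sum_Sw_ST_S\Big)\le\bar w^2$$
for a constant $\bar w$. Fix $\alpha>0$ with $2\bar we^{-2\alpha}\le\frac12$. Neither constant depends on $\sigma$.

*Step 2: the mean posterior.* Fix $\sigma$ and put $t=|S|/\sigma^2$. The posterior given $S$ is $\mathcal N(Y,1/t)$ conditioned on $[-1,1]$, where $Y\sim\mathcal N(0,1/t)$. Thus $\mathbb ET_S=\int_{-1}^1\phi\,\kappa_t\,\mathrm dy$, with the entire function
$$\kappa_t(z)=\mathbb E\,\frac{e^{tYz-tz^2/2}}{\int_{-1}^1e^{tYy-ty^2/2}\,\mathrm dy}.$$
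The denominator is at least $2e^{-t/2}$, which gives the first bound below. For the second, note that $|Y|\le\frac12$ with probability at least $1-2e^{-t/8}$, and that in this case the conditioning removes mass at most $2e^{-t/8}$. Therefore
$$|\kappa_t(z)|\le\tfrac12e^{t(1+(\operatorname{Im}z)^2)/2},\qquad\big\|\kappa_t1_{[-1,1]}-\mathcal N(0,2/t)\big\|_{L^1(\mathbb R)}\le8e^{-t/8}. \tag{18}$$
The hypothesis and the uniform boundedness principle give
$$\Big|\sum_Sw_S\int_{-1}^1\phi\,\kappa_{|S|/\sigma^2}\,\mathrm dy-\phi(0)\Big|\le C_\sigma M^{-1/2}\|\phi\|_{\mathcal B}\qquad\text{for all }\phi\in\mathcal B . \tag{19}$$

*Step 3: a quantity of interest that small bins miss.* For a large integer $k$, let $v_0=1-\alpha^2/k^2\ge\frac12$ and
$$p(v)=\frac{\mathsf C_k(2v/v_0-1)}{\mathsf C_k(2/v_0-1)}=\sum_{j=0}^kp_jv^j .$$
Then $p(1)=1$. The denominator is at least $\frac12\big(\frac{1+\alpha/k}{1-\alpha/k}\big)^k\ge\frac12e^{2\alpha}$, so $|p|\le2e^{-2\alpha}$ on $[0,v_0]$. All roots of $p$ are positive, so $\sum_j|p_j|=|p(-1)|\le\mathsf C_k(5)\le10^k$. Define
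$$\phi_k(y)=e^{-\beta y^2}\sum_{j=0}^kp_j\cos(\omega_jy),\qquad\beta=48k,\qquad\omega_j=(4\beta^2+jk)^{1/2}.$$
Then $\phi_k(0)=1$, $|\phi_k|\le10^k$ on $\mathbb R$, and $\|\phi_k\|_{\mathcal B}\le e^{400k}$. We claim that
$$\sup_{0<t\le k^3/(4\alpha^2)}\Big|\int_{-1}^1\phi_k\,\kappa_t\,\mathrm dy\Big|\le2e^{-2\alpha}+o(1)\qquad(k\to\infty). \tag{20}$$

Suppose first that $t\le\beta/2$. Move the integral of $e^{-\beta z^2+i\omega_jz}\kappa_t(z)$ to the other three sides of the rectangle $[-1,1]+i[0,\frac12]$. Since $\omega_j\ge2\beta$, the exponential has modulus at most $e^{-3\beta/4}$ there. By (18), $|\kappa_t|\le\frac12e^{\beta/2}$ there. Taking real parts bounds the integral in (20) by $2\cdot10^ke^{-\beta/4}=o(1)$.

Suppose next that $t>\beta/2$. By (18), the integral differs by at most $8\cdot10^ke^{-3k}=o(1)$ from
$$\int_{\mathbb R}\phi_k\,\mathrm d\mathcal N(0,2/t)=\Big(\frac t{t+4\beta}\Big)^{1/2}e^{-4\beta^2/(t+4\beta)}\;p\big(e^{-k/(t+4\beta)}\big).$$
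For large $k$ and $t\le k^3/(4\alpha^2)$, we have $k/(t+4\beta)\ge2\alpha^2/k^2$. The argument of $p$ then lies in $[0,v_0]$, which proves (20).

*Step 4: conclusion.* Let $k=\lfloor(\log M)/1600\rfloor$, so that $\|\phi_k\|_{\mathcal B}\le M^{1/4}$. Suppose that $n_M\le\sigma^2k^3/(4\alpha^2)$ for infinitely many $M$. Along these $M$, (19) and (20) give
$$1\le2\bar we^{-2\alpha}+o(1)\le\tfrac12+o(1),$$
which is impossible. Hence $\liminf n_M/(\log M)^3\ge c\sigma^2$, with $c$ independent of $\sigma$. Since $\sigma$ is arbitrary, the theorem follows. ∎

*Remark 3.* Negative weights are essential. For $\sigma=1$ and $\phi(y)=y^2$, (18) and the positivity of $\kappa_t$ give $\mathbb ET_S\ge c/|S|$. A convex combination of bin posterior expectations, overlapping or not, therefore needs bins of size at least $c\sqrt M$ to reach error $O(M^{-1/2})$.

## 6 Conclusion

At regular parameters of analytic inverse problems, the posterior expectation given a large data set can be recovered from averages over small bins by extrapolating in the bin size. For regularity of order 1, which holds almost everywhere when there are finitely many parameters, model-independent rules of accuracy $O(M^{-1/2})$ have two sharp thresholds. These are $\log M$ for overlapping bins and $(\log M)^3$ for disjoint bins.

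The constants depend on the problem and the true parameter, and are not explicit. The lower bounds concern additive combinations of bins and do not restrict nonlinear ones, such as multiplying likelihoods. Problems in which the data inform infinitely many directions are not covered.

## References

1. P. J. Bickel and J. A. Yahav, *Richardson extrapolation and the bootstrap*, J. Amer. Statist. Assoc. **83** (1988), 387–393.
2. P. Borwein and T. Erdélyi, *Polynomials and polynomial inequalities*, Springer, 1995.
3. R. N. Gantner, C. Schillings, and Ch. Schwab, *Binned multilevel Monte Carlo for Bayesian inverse problems with large data*, Domain Decomposition Methods in Science and Engineering XXII, Springer, 2016.
4. J. Jiao and Y. Han, *Bias correction with jackknife, bootstrap, and Taylor series*, IEEE Trans. Inform. Theory **66** (2020), 4392–4418.
5. V. Lemaire and G. Pagès, *Multilevel Richardson–Romberg extrapolation*, Bernoulli **23** (2017), 2643–2692.
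6. O. Lepski, A. Nemirovski, and V. Spokoiny, *On estimation of the $L_r$ norm of a regression function*, Probab. Theory Related Fields **113** (1999), 221–253.
7. N. Nisan and M. Szegedy, *On the degree of Boolean functions as real polynomials*, Comput. Complexity **4** (1994), 301–313.
8. D. Nualart, *The Malliavin calculus and related topics*, 2nd ed., Springer, 2006.
9. I. F. Pinelis and A. I. Sakhanenko, *Remarks on inequalities for large deviation probabilities*, Theory Probab. Appl. **30** (1986), 143–148.
10. C.-H. Rhee and P. W. Glynn, *Unbiased estimation with square root convergence for SDE models*, Oper. Res. **63** (2015), 1026–1043.
11. J. D. Rosenblatt and B. Nadler, *On the optimality of averaging in distributed statistical learning*, Inf. Inference **5** (2016), 379–404.
12. C. Schillings and Ch. Schwab, *Sparse, adaptive Smolyak quadratures for Bayesian inverse problems*, Inverse Problems **29** (2013), 065011.
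13. C. Schillings and Ch. Schwab, *Scaling limits in computational Bayesian inversion*, ESAIM Math. Model. Numer. Anal. **50** (2016), 1825–1856.
14. W. R. Schucany, H. L. Gray, and D. B. Owen, *On bias reduction in estimation*, J. Amer. Statist. Assoc. **66** (1971), 524–533.
15. S. Srivastava, C. Li, and D. B. Dunson, *Scalable Bayes via barycenter in Wasserstein space*, J. Mach. Learn. Res. **19** (2018), arXiv:1508.05880.
16. H. Strathmann, D. Sejdinovic, and M. Girolami, *Unbiased Bayes for big data: paths of partial posteriors*, arXiv:1501.03326 (2015).
17. Y. Zhang, J. C. Duchi, and M. J. Wainwright, *Communication-efficient algorithms for statistical optimization*, J. Mach. Learn. Res. **14** (2013), 3321–3363.
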